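# A Short Proof of the Convexification Theorem for Monotone Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given for the theorem of Wu, Bai and Zhang on the convexification of a $C^2$ function whose partial derivatives have fixed signs and are bounded away from zero on a compact set. The function is bounded below by a separable quadratic before the variables are changed, so that only functions of one variable have to be differentiated. The limits imposed on the transformation are taken to be uniform, as the original proof requires. It is shown that the theorem is false for pointwise limits, and that on a box uniformity is necessary if all such functions are to be convexified.

**Key words:** Concavification, Convexification, Global optimization, Monotone programming, Separable minorant

## 1. Introduction

This paper concerns the changes of variables used to solve the problem

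$$\min\{f(x)\mid g_j(x)\leqslant b_j,\ j=1,\ldots,m,\ x\in X\}, \tag{1.1}$$

where $X\subset R^n$ is compact and $f$ and the $g_j$ are strictly monotone in each variable. If a substitution $x=t_p(y)$ makes each of these functions convex or concave, then methods of concave, reverse convex or D.C. programming become available.

A power substitution was studied in [2], and a class of scaled substitutions in [6]. Both are covered by Theorem 2.1 of Wu, Bai and Zhang [7], which is the subject of this paper. Related work deals with hidden convexity (see [3, 8]) and with nonsmooth monotone functions (see [5]).

The proof in [7] computes all second partial derivatives of the composite function $h\circ t_p$ and factors its Hessian as a product of three matrices. It then passes to the middle factor by congruence and estimates a quadratic form. The other proofs of the smooth result that we know also compute this Hessian.

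Our purpose is to remove that computation. We apply Taylor's formula to $h$ first and substitute afterwards. The Taylor lower bound is a sum of functions of one variable, and a separable substitution preserves both the inequality and this form. Hence a single second derivative in one variable settles the matter. The devices involved are classical: separable quadratic terms are used to absorb nonconvexity in [4], and touching a function by a smooth test function is the basic technique of viscosity solutions [1]. Only their use in this proof is claimed here.

One hypothesis needs comment. The limits (2.6) and (2.7) of [7] are written "for all $x\in X$", and the proof there infers from compactness that they are uniform. This inference is invalid, and with merely pointwise limits the statement is false. We therefore prove the theorem with uniform limits and no other added assumption.

Section 2 contains the proof, the concave counterpart and a nonsmooth version. Section 3 gives the counterexample for pointwise limits, shows that uniformity is necessary on a box, and records what pointwise limits do imply. Section 4 works out an example in which the threshold supplied by the proof is exact.

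## 2. Convexification (Concavification) by Separable Minorants

For $p>0$ let $t_p(y)=(t_{1,p}(y_1),\ldots,t_{n,p}(y_n))$. Here $t_{i,p}$ is a one-to-one function on an open set $\Omega_i\subset R$, and its range contains the $i$th projection of $X$. Put

$$h_p(y)=h(t_p(y)),\qquad Y_p=t_p^{-1}(X), \tag{2.1}$$

and, whenever the quotient is defined,

$$r_{i,p}(x_i)=\frac{t''_{i,p}(y_i)}{[t'_{i,p}(y_i)]^2},\qquad y_i=t_{i,p}^{-1}(x_i). \tag{2.2}$$

We write $\partial_i h$ for $\partial h/\partial x_i$ and $\|\cdot\|$ for the spectral norm. As usual, $h\in C^2(X)$ means that $h$ is twice continuously differentiable near $X$. For $I\subseteq\{1,\ldots,n\}$, let $\sigma_i=1$ if $i\in I$ and $\sigma_i=-1$ otherwise. The constant $\eta$ below is the smaller of the constants $\eta_0,\zeta_0$ of [7].

**THEOREM 2.1** ([7], with uniform limits). *Suppose that*

(i) *$h\in C^2(X)$ and $t_{i,p}\in C^2(\Omega_i)$ for all $i$ and $p$;*

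(ii) *for some $I$ and some $\eta>0$, we have $\sigma_i\partial_i h(x)\geqslant\eta$ for all $x\in X$ and all $i$;*

(iii) *each $t_{i,p}$ is strictly monotone with $t'_{i,p}\neq0$ on $\Omega_i$, and*

$$\sigma_i r_{i,p}(x_i)\to+\infty\quad(p\to+\infty)\quad\text{uniformly for }x\in X; \tag{2.3}$$

(iv) *$X$ is compact.*

*Then there is a finite $p_0>0$ such that, for all $p>p_0$, the function $h_p$ is strictly convex on every convex subset of $Y_p$.*

*Proof.* Choose $M>\max_{x\in X}\|\nabla^2h(x)\|$. By (ii) and (iii), there is $p_0>0$ such that for $p>p_0$,

$$\partial_i h(a)\,r_{i,p}(a_i)>M,\qquad\forall a\in X,\quad i=1,\ldots,n. \tag{2.4}$$

Fix $p>p_0$ and $b\in Y_p$, and let $a=t_p(b)$. By Taylor's formula, for $x$ near $a$,

$$h(x)\geqslant h(a)+\sum_{i=1}^n\Big[\partial_i h(a)(x_i-a_i)-\frac M2(x_i-a_i)^2\Big]. \tag{2.5}$$

Substitute $x=t_p(y)$. The $i$th bracket becomes a function $q_i(y_i)$ of one variable, with $q_i(b_i)=0$ and, by (2.4),

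$$q_i''(b_i)=\partial_i h(a)\,t''_{i,p}(b_i)-M[t'_{i,p}(b_i)]^2>0. \tag{2.6}$$

Now (2.5) says that $h_p(y)-\sum_i q_i(y_i)$ has a local minimum at $b$. Hence $\nabla^2h_p(b)\succeq\operatorname{diag}(q_i''(b_i))\succ0$. Since $b\in Y_p$ was arbitrary, $h_p$ is strictly convex on every segment contained in $Y_p$. □

**COROLLARY 2.1.** *Suppose that the assumptions of Theorem 2.1 hold with $-\infty$ as the uniform limit in (2.3). Then, for all large $p$, $h_p$ is strictly concave on every convex subset of $Y_p$.*

*Proof.* Apply Theorem 2.1 to $-h$, replacing $I$ by its complement. □

**REMARK 2.1.** The proof uses the limit (2.3) only through (2.4). Thus, for any fixed $p$, $\nabla^2h_p(b)$ is positive definite whenever the inequalities in (2.4) hold at the single point $a=t_p(b)$.

**REMARK 2.2.** The substitutions of [2] and [6], as described in [7], have uniform limits. If $t_{i,p}(y_i)=y_i^{1/p}$ and $0<l_i\leqslant x_i\leqslant u_i$, then $r_{i,p}(x_i)=(1-p)/x_i\leqslant(1-p)/u_i$ for $p>1$. If $t_{i,p}=t_i/p$ and $t_i''/(t_i')^2\geqslant\tau>0$, then $r_{i,p}\geqslant p\tau$.

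Since the estimate on $h$ enters only through (2.5), differentiability of $h$ can be dispensed with. Nonsmooth convexification was first treated, to our knowledge, in [5]. We include the next statement because it needs no further calculation.

**THEOREM 2.2.** *Let $h$ be continuous on the compact set $X$, and let $t_{i,p}\in C^2(\Omega_i)$ satisfy condition* (iii) *of Theorem 2.1. Suppose that there are $M,\eta>0$ with the following property. For each $a\in X$ there is $\xi\in R^n$, with $\sigma_i\xi_i\geqslant\eta$ for all $i$, such that (2.5) holds for $x\in X$ near $a$ with $\xi_i$ in place of $\partial_i h(a)$. Then the conclusion of Theorem 2.1 holds.*

*Proof.* Take $p$ so large that $\sigma_i r_{i,p}>M/\eta$ on $X$ for all $i$. Suppose that $h_p$ is not strictly convex on some convex subset of $Y_p$. Then there are a nondegenerate segment $S\subset Y_p$ and an affine function $\ell$ such that $h_p-\ell$ vanishes at the ends of $S$ and is nonnegative at some interior point. So $h_p-\ell$ attains its maximum over $S$ at an interior point $b$.

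Form the $q_i$ at $b$ as before, using $\xi$. By (2.5), the restriction of $\sum_i q_i-\ell$ to $S$ also has a local maximum at $b$. But by (2.6), its second derivative at $b$ in the direction $d\neq0$ of $S$ is $\sum_i q_i''(b_i)d_i^2>0$, a contradiction. □

For instance, Theorem 2.2 applies to the maximum of finitely many functions satisfying (i) and (ii) with the same $I$. One takes for $\xi$ the gradient of a function that is active at $a$.

## 3. Necessity of Uniform Convergence

The results of this section are not needed for the proof above. They justify the form in which Theorem 2.1 has been stated. We first show that pointwise limits do not suffice.

**EXAMPLE 3.1.** Let $n=1$, $X=[0,1]$, $I=\{1\}$ and $h(x)=-e^{-x}$, so that $h'\geqslant e^{-1}$ on $X$. Take a continuous function $\chi$ with compact support that equals $1$ on $X$, and define

$$\rho_p(x)=p(px-1)^2\chi(x),\qquad s_p(x)=\int_0^x\exp\Big(-\int_0^v\rho_p(w)\,dw\Big)dv .$$

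For each $p$, the derivative $s_p'$ lies between two positive constants. Hence $s_p$ has an increasing $C^2$ inverse $t_p:R\to R$, and we may take $\Omega_1=R$. Differentiating $t_p'(y)=\exp\big(\int_0^{t_p(y)}\rho_p(w)\,dw\big)$ gives $t_p''=\rho_p(t_p)(t_p')^2$. Therefore

$$r_{1,p}(x)=p(px-1)^2\to+\infty\quad(p\to+\infty)\qquad\text{for every }x\in X.$$

Thus all assumptions of Theorem 2.1 hold except the uniformity in (2.3). However,

$$h_p''(y)=e^{-x}[t_p'(y)]^2\,(r_{1,p}(x)-1),\qquad x=t_p(y),$$

and this is negative at $x=1/p$. So for every $p>1$, $h_p$ fails to be convex on the interval $Y_p$.

On a box, no weaker condition on the transformation can replace (2.3).

**THEOREM 3.1.** *Let $X=\prod_i[l_i,u_i]$ with $l_i<u_i$, and fix $I$. Let each $t_{i,p}\in C^2(\Omega_i)$ be strictly monotone with nonvanishing derivative. Then (2.3) holds if and only if, for every $h\in C^2(X)$ satisfying* (ii) *with this $I$, the function $h_p$ is convex on $Y_p$ for all large $p$.*

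*Proof.* The set $Y_p$ is a box with nonempty interior, so Theorem 2.1 gives one implication. For the other, let $K>0$ and take $h(x)=-\sum_i e^{-K\sigma_i x_i}$, which satisfies (ii). With $x=t_p(y)$,

$$\frac{\partial^2h_p(y)}{\partial y_i^2}=Ke^{-K\sigma_i x_i}[t'_{i,p}(y_i)]^2\,\big(\sigma_i r_{i,p}(x_i)-K\big).$$

Convexity of $h_p$ therefore forces $\sigma_i r_{i,p}\geqslant K$ throughout $X$ for all large $p$. As $K$ is arbitrary, (2.3) follows. □

Pointwise limits still yield the following.

**THEOREM 3.2.** *Suppose that the assumptions of Theorem 2.1 hold with pointwise limits in (2.3). Then there is a set $U$, open and dense in $X$, with the following property: for each compact $C\subset U$ and all $p$ beyond a threshold depending on $C$, $h_p$ is strictly convex on every convex subset of $t_p^{-1}(C)$. If each $\sigma_i r_{i,p}(x_i)$ is nondecreasing in $p$, one may take $U=X$.*

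*Proof.* Choose $M$ as in the proof of Theorem 2.1, and let $K>M/\eta$. For $N=1,2,\ldots$ put

$$F_N=\{x\in X\mid\sigma_i r_{i,p}(x_i)\geqslant K\text{ for all }i\text{ and all }p\geqslant N\}.$$

These sets are closed, increase with $N$ and cover $X$. By Baire's theorem, the union $U$ of their interiors relative to $X$ is dense in $X$. A compact set $C\subset U$ lies in a single $F_N$, and Remark 2.1 gives the assertion for $p\geqslant N$.

In the monotone case, the set $\{x\in X\mid\sigma_i r_{i,N}(x_i)>K\text{ for all }i\}$ is open in $X$ and contained in $F_N$. These sets cover $X$, so $U=X$. □

## 4. A Worked Example

**EXAMPLE 4.1.** Consider

$$\min\{-x_1-x_2\mid h(x)=x_1x_2\leqslant3,\ x\in X=[1,2]^2\}, \tag{4.1}$$

and take $t_{i,p}(y_i)=-\frac1p\ln y_i$ on $(0,\infty)$. Then $r_{i,p}=p$ and $Y_p=[e^{-2p},e^{-p}]^2$. On $X$ we have $\partial_i h\geqslant1$ and $\|\nabla^2h\|=1$. If $p>1$, then (2.4) holds with any $M\in(1,p)$, so $h_p(y)=p^{-2}\ln y_1\ln y_2$ is strictly convex on $Y_p$. The objective becomes the concave function $(\ln y_1+\ln y_2)/p$. Thus (4.1) turns into the minimization of a concave function over a compact convex set.

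The threshold $p_0=1$ cannot be lowered. Indeed, with $x=t_p(y)$,

$$\det\nabla^2h_p(y)=\frac{p^2x_1x_2-1}{p^4y_1^2y_2^2},$$

which is negative for $x$ near $(1,1)$ when $p<1$.

## 5. Conclusions

With its limits understood uniformly, the convexification theorem of [7] follows from Taylor's inequality and one second derivative in one variable. The argument gives strict convexity, and it extends to continuous functions having the quadratic minorants described in Theorem 2.2. Pointwise limits are not sufficient in general. On a box, the uniform limits characterize the transformations that eventually convexify every function in the class considered.
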